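# A Short Proof of the Regret Bound for Switching Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Switching Latent Bandit problem, in which a hidden Markov chain with unknown transition matrix selects one of several known bandit instances at each step. The main theorem of Russo, Metelli and Restelli (2024a) is an explicit $\mathcal{O}(T^{2/3})$ regret bound for their SL-EC algorithm. We give a short proof of that theorem, with the same algorithm, assumptions and constants. Beyond basic linear algebra and probability, it uses only the scalar Azuma–Hoeffding inequality. The main simplification concerns the error in the belief, which the original analysis controls with an imported filter stability theorem. We replace that theorem with one bilinear inequality between the true and the estimated belief, proved by a few lines of induction.

## 1 Introduction

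In a Multi-Armed Bandit (MAB) problem (Lattimore & Szepesvári, 2020), a learner repeatedly pulls one of finitely many arms and collects a random reward. When the environment moves among recurring regimes, a natural model assigns one MAB to each regime and lets an unobserved Markov chain decide which one is active. Russo et al. (2024a) call this a *Switching Latent Bandit* when the reward distributions are known and the transition matrix is not.

Their SL-EC algorithm estimates the transition matrix during an exploration phase. It then acts greedily on the belief computed from the estimate. A regret analysis must show that dependent samples give an accurate estimate, and that the remaining error does not accumulate over successive belief updates. The original proof draws on spectral concentration inequalities for the first task and on filter stability theory for the second. We carry out both directly.

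**Contributions and Outline** Section 2 discusses earlier work and Section 3 states the one inequality we cite. Sections 4 and 5 recall the problem and the algorithm. Section 6 presents an entrywise estimation bound (Lemma 6.1), the inequality between beliefs (Lemma 6.2) and the regret bound (Theorem 6.3). The complete proof is in Appendices A.1–A.3, and Appendix B compares it with the original.

## 2 Related Works

**Bandits with a Hidden Markov State** The model, the algorithm and the theorem are due to Russo et al. (2024a), and we know of no proof of the theorem other than theirs. Zhou et al. (2021) obtain $\widetilde{\mathcal O}(T^{2/3})$ regret when the reward distributions are also unknown. Both works take their bound on the belief error, directly or indirectly, from De Castro et al. (2017), as do Li & Stoltz (2026) in a contextual setting. Russo et al. (2024b; 2025) extend the estimator to POMDPs with a known observation model, where they analyze different algorithms.

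**Stability of Beliefs** The closest antecedent of Lemma 6.2 is the analysis of filters in Hilbert's projective metric, which rests on the contraction theorem of Birkhoff (1957). Atar & Zeitouni (1997) use it for a wrong prior, and Le Gland & Oudjane (2004) also for a wrong model. From this literature we take the idea of tracking cross-ratios, which a Bayes correction preserves and a positive matrix contracts. The difference is that we clear denominators and keep the comparison bilinear. Contraction and perturbation then take one line each, and Birkhoff's theorem is not needed.

Another standard route combines a forgetting estimate with a telescoping sum of local errors; see Del Moral & Gerber (2026) for a general treatment. Hamzi et al. (2026) give perturbation and estimation bounds for finite hidden Markov models whose emission probabilities are also bounded below. We need neither a telescoping sum of filters nor a lower bound on emissions.

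**Concentration for Markov Chains** The original proof combines results of Hsu et al. (2012) and Fan et al. (2021). We instead follow Glynn & Ormoneit (2002), who use Doeblin's condition and the Poisson equation to turn a sum along a chain into a martingale. We apply their argument to entire exploration rounds and write it out in full.

## 3 Preliminaries

Distributions over states are row vectors, and inequalities between vectors are entrywise. We write $\|\boldsymbol M\|_{\max}=\max_{i,j}|\boldsymbol M(i,j)|$ for a matrix, and $\operatorname{osc}(g)=\max g-\min g$ for a real function on a finite set. Logarithms are natural.

**Proposition 3.1** (Azuma–Hoeffding; Hoeffding, 1963; Azuma, 1967). *Let $D_1,\dots,D_n$ be martingale differences, each lying in an interval of length $H$ that is determined by the past. Then, for every $\ell>0$,*

$$\Pr\Big(\Big|\sum_{k=1}^n D_k\Big|>H\sqrt{n\ell/2}\Big)\le 2e^{-\ell}.$$

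For this form of the inequality, see Cesa-Bianchi & Lugosi (2006, Appendix A.1).

## 4 Switching Latent Bandits

There are $S$ states, $I$ arms and a finite set of rewards in $[0,1]$. The hidden states $s_1,s_2,\dots$ form a Markov chain with unknown transition matrix $\boldsymbol P$ and arbitrary initial distribution $\boldsymbol\nu$. The agent does not influence this chain. Pulling arm $a$ in state $s$ returns a freshly drawn reward, equal to $r$ with probability $\boldsymbol O((a,r),s)$. The matrix $\boldsymbol O$ is known, and $\boldsymbol\mu(a)\in[0,1]^S$ lists the mean reward of arm $a$ in each state.

When $S=1$ there is nothing to learn, and skipping exploration gives zero regret. We therefore take $S\ge2$.

**Learning objective** Let $\mathbf o_t(s)=\boldsymbol O((a_t,r_t),s)$, where $a_t$ and $r_t$ are the arm and the reward at step $t$. The belief starts from the uniform distribution $\mathbf b_1$ and evolves by a correction followed by a prediction:

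$$\mathbf q_t(s)=\frac{\mathbf o_t(s)\,\mathbf b_t(s)}{\langle \mathbf o_t,\mathbf b_t\rangle},\qquad \mathbf b_{t+1}=\mathbf q_t\boldsymbol P. \tag{1}$$

Running (1) on the same history with an estimate $\widehat{\boldsymbol P}$ gives $\widehat{\mathbf q}_t$ and $\widehat{\mathbf b}_t$. If a denominator vanishes, the corrected belief may be any distribution. The regret of Russo et al. (2024a) is

$$\mathfrak R(T)=\sum_{t=1}^T\rho_t,\qquad \rho_t=\max_a\langle\boldsymbol\mu(a),\mathbf b_t\rangle-\max_a\langle\boldsymbol\mu(a),\widehat{\mathbf b}_t\rangle. \tag{2}$$

As in their analysis, the second maximum is replaced by the collected reward $r_t$ during exploration. In either phase $\rho_t\le1$.

### 4.1 Assumptions

We make the two assumptions of the original theorem.

**Assumption 4.1.** *All transitions are possible: $\epsilon:=\min_{s,s'}\boldsymbol P(s,s')>0$.*

It follows that $\epsilon\le1/2$ and that the chain has a unique stationary distribution $\boldsymbol\pi$, whose smallest entry $\pi_{\min}$ is positive. We write $\lambda<1$ for the second largest modulus of an eigenvalue of $\boldsymbol P$, and $C=\max_s\boldsymbol\nu(s)/\boldsymbol\pi(s)\ge1$.

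**Assumption 4.2.** *The columns of $\boldsymbol O$ are linearly independent.*

Its smallest singular value $\sigma:=\sigma_{\min}(\boldsymbol O)$ is then positive. Each column has entries in $[0,1]$ that sum to $I$, so $\sigma^2\le I$.

## 5 The SL-EC Approach

This section recalls the method of Russo et al. (2024a).

### 5.1 Transition Model Estimation

Let $\boldsymbol W(s,s')=\boldsymbol\pi(s)\boldsymbol P(s,s')$ be the stationary law of two consecutive states. We identify $S\times S$ matrices with vectors of length $S^2$. The Kronecker product $\boldsymbol A=\boldsymbol O\otimes\boldsymbol O$ has rows indexed by pairs $((a,r),(a',r'))$ and smallest singular value $\sigma^2$. Its pseudoinverse therefore satisfies $\boldsymbol A^\dagger\boldsymbol A=\mathrm{Id}$ and $\|\boldsymbol A^\dagger\|_2=\sigma^{-2}$.

A *round* lasts $2I^2$ steps. It goes through the ordered pairs of arms $(a,a')$ in a fixed order, pulling $a$ and then $a'$. After $N$ rounds, let the vector $\boldsymbol n$ count how often each pair $(a,a')$ returned each pair $(r,r')$, and set

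$$\widehat{\boldsymbol W}=\boldsymbol A^\dagger\boldsymbol n/N.$$

Setting negative entries to zero gives $\widehat{\boldsymbol W}_+$, and normalizing its rows gives $\widehat{\boldsymbol P}$. A zero row may be replaced by any distribution.

### 5.2 SL-EC Algorithm

The algorithm explores for $N$ rounds, that is, for $T_0=2I^2N$ steps, and computes $\widehat{\boldsymbol P}$. At each later step it pulls $a_t\in\arg\max_a\langle\boldsymbol\mu(a),\widehat{\mathbf b}_t\rangle$, where $\widehat{\mathbf b}_t$ is computed from the whole history.

## 6 Theoretical Analysis

Throughout, we fix $\delta\in(0,1)$ and write

$$\ell=\log(2S^2/\delta)>2,\qquad \eta=\|\widehat{\boldsymbol P}-\boldsymbol P\|_{\max}.$$

### 6.1 Analysis of the Estimation Procedure

We only need to control the estimate one entry at a time, which is why a scalar inequality suffices.

**Lemma 6.1.** *Under Assumptions 4.1 and 4.2, for every initial distribution and every $N\ge1$, with probability at least $1-\delta$,*

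$$\eta\le\frac{2I}{\sigma^2\pi_{\min}\,\epsilon}\sqrt{\frac{\ell}{N}}.$$

***Sketch of the proof.*** Successive rounds form a Markov chain whose kernel shrinks oscillations by a factor $1-S\epsilon$. Each entry of $\widehat{\boldsymbol W}-\boldsymbol W$ is an average along this chain. The Poisson equation splits it into a martingale and a boundary term. Appendix A.1 gives the details.

### 6.2 Analysis of the SL-EC Algorithm

The next statement is deterministic. It therefore applies even though $\widehat{\boldsymbol P}$ and the beliefs are computed from the same samples.

**Lemma 6.2.** *Under Assumption 4.1, let $\widehat{\boldsymbol P}$ be any stochastic matrix with $\eta<\epsilon^2$, and put $\alpha=1-\eta/\epsilon^2$. Along every possible history, for all $t$ and all states $i,j$,*

$$\widehat{\mathbf b}_t(i)\,\mathbf b_t(j)\ \ge\ \alpha\,\mathbf b_t(i)\,\widehat{\mathbf b}_t(j). \tag{3}$$

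*In particular, summing over $j$ gives $\widehat{\mathbf b}_t\ge\alpha\,\mathbf b_t$.*

***Sketch of the proof.*** The correction step multiplies both sides of (3) by the same number. Prediction with $\boldsymbol P$ creates a surplus of at least $\epsilon^2(1-\alpha)=\eta$, and using $\widehat{\boldsymbol P}$ instead costs at most $\eta$. Appendix A.2 gives the details.

We can now state the regret bound. Let

$$L=\frac{4S(1-\epsilon)^2}{\epsilon^3}+\sqrt S,\qquad K=\frac{2LI^2}{\sigma^2\pi_{\min}}\sqrt{\frac{S\,(C+\log(CI^2/\delta))}{1-\lambda^{2I^2}}},\qquad \tau=(KT)^{2/3}.$$

**Theorem 6.3** (Theorem 6.1 of Russo et al., 2024a). *Under Assumptions 4.1 and 4.2, for every initial distribution $\boldsymbol\nu$ and horizon $T$, the exploration length $T_0<T$ can be chosen so that, with probability at least $1-\delta$, SL-EC satisfies*

$$\mathfrak R(T)\le2\tau=2\left(\frac{2LI^2}{\sigma_{\min}^2(\boldsymbol O)\,\pi_{\min}}\sqrt{\frac{S\,(C+\log(CI^2/\delta))}{1-\lambda^{2I^2}}}\cdot T\right)^{2/3}. \tag{4}$$

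*If $T\le2\tau$, every choice works. Otherwise one may take $T_0=2I^2\lceil\tau/(2I^2)\rceil$.*

The number $\tau$ is the exploration length prescribed in the original paper, which we round up to a whole number of rounds. The proof is in Appendix A.3.

**Dependency on the Problem Parameters** The proof first shows that, for any $N\ge1$, with probability at least $1-\delta$,

$$\mathfrak R(T)\le 2I^2N+\frac{2IT}{\sigma^2\pi_{\min}\,\epsilon^3}\sqrt{\frac{\ell}{N}}. \tag{5}$$

This bound involves neither $C$ nor $\lambda$, and $S$ appears explicitly only inside the logarithm. Passing from (5) to (4) is a comparison of constants.

## 7 Discussion and Conclusions

The regret bound for SL-EC follows from two direct uses of the positivity of $\boldsymbol P$. The first bounds the solution of a Poisson equation, and the second creates the surplus that preserves inequality (3).

Russo et al. (2024a) also state a Frobenius-norm estimation bound for chains that are only assumed to be ergodic. That is a separate claim, which we neither use nor reprove. Our Lemma 6.1 relies on Assumption 4.1, which their regret theorem already requires.

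## A Theoretical Results

### A.1 Proof of Lemma 6.1

**The chain of rounds.** Let $Y_k$ list the hidden states and rewards of round $k$. Write $\mathbb E_s$ and $\mathbb E_{\boldsymbol\pi}$ for expectation over one round whose first state is $s$ or is drawn from $\boldsymbol\pi$. All rounds use the same sequence of arms, so $(Y_k)$ is a finite Markov chain. If $s(y)$ is the last state in $y$, its kernel is

$$Qg(y)=\sum_{s}\boldsymbol P(s(y),s)\,\mathbb E_sg=\epsilon\sum_s\mathbb E_sg+\sum_s\big(\boldsymbol P(s(y),s)-\epsilon\big)\,\mathbb E_sg.$$

The first term on the right does not depend on $y$. The second has nonnegative weights with sum $1-S\epsilon$. Hence

$$\operatorname{osc}(Qg)\le(1-S\epsilon)\operatorname{osc}(g). \tag{P.1}$$

**One entry of $\widehat{\boldsymbol W}$.** Let $\boldsymbol n(y)$ be the count vector of a single round. Fix states $i,j$ and define

$$f(y)=\big(\boldsymbol A^\dagger\boldsymbol n(y)-\boldsymbol W\big)(i,j).$$

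The vector $\boldsymbol n(y)$ has $I^2$ ones and is zero elsewhere. Two such vectors are at Euclidean distance at most $\sqrt2\,I$, so $\operatorname{osc}(f)\le\sqrt2\,I/\sigma^2$.

In a round started from $\boldsymbol\pi$, any two consecutive states have law $\boldsymbol W$. Thus $\mathbb E_{\boldsymbol\pi}\boldsymbol n=\boldsymbol A\boldsymbol W$ and $\mathbb E_{\boldsymbol\pi}f=0$. By stationarity, $\mathbb E_{\boldsymbol\pi}Q^mf=0$ for every $m$, so $\max|Q^mf|\le\operatorname{osc}(Q^mf)$. By (P.1), the series $h=\sum_{m\ge0}Q^mf$ converges, with

$$f=h-Qh,\qquad \operatorname{osc}(h)\le H:=\frac{\sqrt2\,I}{\sigma^2S\epsilon}.$$

Consequently,

$$N(\widehat{\boldsymbol W}-\boldsymbol W)(i,j)=\sum_{k=1}^Nf(Y_k)=\big[h(Y_1)-Qh(Y_N)\big]+\sum_{k=2}^N\big[h(Y_k)-Qh(Y_{k-1})\big].$$

The first bracket has modulus at most $H$, because $Qh$ is an average of values of $h$. Whatever the law of $Y_1$, the other brackets are martingale differences with conditional range at most $H$. Apply Proposition 3.1 and take a union bound over the $S^2$ entries. Since $\ell>2$, with probability at least $1-\delta$,

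$$\|\widehat{\boldsymbol W}-\boldsymbol W\|_{\max}\le\frac HN+H\sqrt{\frac{\ell}{2N}}\le H\sqrt{\frac{2\ell}{N}}=\frac{2I}{\sigma^2S\epsilon}\sqrt{\frac\ell N}. \tag{P.2}$$

**Normalization.** Put $\boldsymbol E=\widehat{\boldsymbol W}_+-\boldsymbol W$. Since $\boldsymbol W\ge0$, we have $\|\boldsymbol E\|_{\max}\le\|\widehat{\boldsymbol W}-\boldsymbol W\|_{\max}$. The identities $\widehat{\boldsymbol W}_+(i,j)=\widehat{\boldsymbol P}(i,j)\sum_s\widehat{\boldsymbol W}_+(i,s)$ and $\sum_s\boldsymbol W(i,s)=\boldsymbol\pi(i)$ give

$$\boldsymbol\pi(i)\,(\widehat{\boldsymbol P}-\boldsymbol P)(i,j)=\sum_s\big(\mathbb 1\{s=j\}-\widehat{\boldsymbol P}(i,j)\big)\,\boldsymbol E(i,s).$$

Each coefficient has modulus at most one, so $\eta\le S\|\boldsymbol E\|_{\max}/\pi_{\min}$. Together with (P.2), this proves the lemma. $\square$

### A.2 Proof of Lemma 6.2

Since $\eta<\epsilon$, the matrix $\widehat{\boldsymbol P}$ has positive entries, so both beliefs are always well defined and positive. Inequality (3) is immediate if $t=1$ or $i=j$, because $\alpha\le1$.

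Assume (3) at time $t$. Multiplying it by $\mathbf o_t(i)\mathbf o_t(j)\big/\big(\langle\mathbf o_t,\mathbf b_t\rangle\langle\mathbf o_t,\widehat{\mathbf b}_t\rangle\big)$ shows that the numbers

$$G(i,j)=\widehat{\mathbf q}_t(i)\,\mathbf q_t(j)-\alpha\,\mathbf q_t(i)\,\widehat{\mathbf q}_t(j)$$

are nonnegative. Their sum is $1-\alpha$. Let $\mathbf p=\widehat{\mathbf q}_t\boldsymbol P$. For states $u\ne v$,

$$\mathbf p(u)\,\mathbf b_{t+1}(v)-\alpha\,\mathbf b_{t+1}(u)\,\mathbf p(v)=\sum_{i,j}G(i,j)\,\boldsymbol P(i,u)\,\boldsymbol P(j,v)\ \ge\ \epsilon^2(1-\alpha)=\eta.$$

Every entry of $\widehat{\mathbf b}_{t+1}=\widehat{\mathbf q}_t\widehat{\boldsymbol P}$ is within $\eta$ of the corresponding entry of $\mathbf p$. Replacing $\mathbf p$ by $\widehat{\mathbf b}_{t+1}$ therefore lowers the left side by at most $\eta\,\big(\mathbf b_{t+1}(v)+\alpha\,\mathbf b_{t+1}(u)\big)\le\eta$. The result is nonnegative, which is (3) at time $t+1$. $\square$

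### A.3 Proof of Theorem 6.3

**The regret of one step.** For $t>T_0$ we have $\rho_t\le\eta/\epsilon^2$. This is trivial if $\eta\ge\epsilon^2$. Otherwise Lemma 6.2 gives $\widehat{\mathbf b}_t\ge\alpha\mathbf b_t$, and since rewards lie in $[0,1]$,

$$\rho_t\le(1-\alpha)\max_a\langle\boldsymbol\mu(a),\mathbf b_t\rangle\le\eta/\epsilon^2.$$

Hence $\mathfrak R(T)\le T_0+T\eta/\epsilon^2$, and Lemma 6.1 yields (5).

**The constants.** If $T\le2\tau$, then (4) follows from $\mathfrak R(T)\le T$. Suppose $T>2\tau$ and take $N=\lceil\tau/(2I^2)\rceil$.

Since $\epsilon\le1/2$, we have $L\ge S/\epsilon^3$. Also $C\ge1$, $1-\lambda^{2I^2}\le1$, and $S^3\ge3\log(2S^2)\ge3$ for $S\ge2$. Therefore

$$K\ \ge\ \frac{2I^2\sqrt{S^3(1+\log(1/\delta))}}{\sigma^2\pi_{\min}\epsilon^3}\ \ge\ \frac{2I^2\sqrt{3\ell}}{\sigma^2\pi_{\min}\epsilon^3}. \tag{P.3}$$

As $N\ge\tau/(2I^2)$, the second term of (5) is at most $\sqrt{2/3}\;KT/\sqrt\tau=\sqrt{2/3}\;\tau<5\tau/6$.

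For the first term, (P.3) and $\sigma^2\le I$ give $K\ge2I/\epsilon^3\ge16I$. From $\tau^{3/2}=KT>K\tau$ we obtain $\tau>K^2\ge256I^2$. Thus $T_0\le\tau+2I^2\le\tau+\tau/128<T$, and

$$\mathfrak R(T)\le\Big(1+\frac1{128}+\frac56\Big)\tau<2\tau.\qquad\square$$

### A.4 Variants of the Regret

The following remarks are not needed for Theorem 6.3. They show that (4) also holds under two other natural definitions of the regret.

**Evaluating the pulled arm under the true belief.** Suppose $\rho_t$ is replaced by $\langle\mathbf x,\mathbf b_t\rangle-\langle\mathbf z,\mathbf b_t\rangle$, where $\mathbf x$ is the mean vector of a best arm under $\mathbf b_t$ and $\mathbf z=\boldsymbol\mu(a_t)$. This quantity is at most one, so it suffices to treat $t>T_0$ and $\eta<\epsilon^2$. Summing (3) with weights $\mathbf x(i)\mathbf z(j)$ and using that $a_t$ is greedy gives

$$\langle\mathbf x,\widehat{\mathbf b}_t\rangle\langle\mathbf z,\mathbf b_t\rangle\ge\alpha\langle\mathbf x,\mathbf b_t\rangle\langle\mathbf z,\widehat{\mathbf b}_t\rangle\ge\alpha\langle\mathbf x,\mathbf b_t\rangle\langle\mathbf x,\widehat{\mathbf b}_t\rangle.$$

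Either $\mathbf x=0$ or we may divide by $\langle\mathbf x,\widehat{\mathbf b}_t\rangle>0$. In both cases the loss is at most $1-\alpha$, as before.

**An oracle that knows the initial distribution.** Suppose $\mathbf b_1=\boldsymbol\nu$ while $\widehat{\mathbf b}_1$ is uniform, and again let $\eta<\epsilon^2$. Then (3) holds with $\alpha_t=\alpha\big(1-(1-\epsilon^2)^{t-1}\big)$ in place of $\alpha$. Indeed $\alpha_1=0$, and for $u\neq v$ the step in Appendix A.2 gives

$$\widehat{\mathbf b}_{t+1}(u)\mathbf b_{t+1}(v)-\alpha_t\mathbf b_{t+1}(u)\widehat{\mathbf b}_{t+1}(v)\ge\epsilon^2(1-\alpha_t)-\eta=\alpha_{t+1}-\alpha_t\ge0.$$

Since $\mathbf b_{t+1}(u)\widehat{\mathbf b}_{t+1}(v)\le1$, this closes the induction. The regret bound grows by at most $\sum_t(\alpha-\alpha_t)\le\epsilon^{-2}$. When $T>2\tau$ we have $\tau>K^2\ge4/\epsilon^6$, so the increase is at most $\tau/64$ and the total stays below $2\tau$.

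## B Comparison with the Proof of Russo et al. (2024a)

Table 1 lists what each proof uses. Labels in the middle column refer to the original paper.

| Step | Original proof | This proof |
|---|---|---|
| Concentration | Vector inequality for Markov chains, built on Hsu et al. (2012) and Fan et al. (2021) (Propositions E.1–E.4) | Scalar Azuma–Hoeffding and a geometric series |
| Arbitrary initial distribution | Change of measure and Hölder's inequality | No separate step |
| From $\widehat{\boldsymbol W}$ to $\widehat{\boldsymbol P}$ | Norm comparisons (P.4–P.8) and Lemma E.1 | One identity |
| Belief error | Imported from Zhou et al. (2021) and De Castro et al. (2017) | The induction in Appendix A.2 |

Table 1: Ingredients of the two proofs.

The direct argument also gives a smaller belief error. From $\widehat{\mathbf b}_t\ge\alpha\mathbf b_t$ we get

$$\|\widehat{\mathbf b}_t-\mathbf b_t\|_1\le\frac{2}{\epsilon^2}\,\|\widehat{\boldsymbol P}-\boldsymbol P\|_{\max},$$

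whereas the imported bound is $L\|\widehat{\boldsymbol P}-\boldsymbol P\|_F$ with $L\ge S/\epsilon^3$. This saving is what allows the elementary mixing estimate in Appendix A.1 to replace a spectral one.

The new proof also avoids three difficulties in the original derivation.

1. Substituting $T_0=\tau$ into their inequality (P.16) gives $3\tau$. Appendix A.3 obtains the stated $2\tau$.
2. Their step (P.4) bounds the Euclidean distance between two $\ell_1$-normalized vectors by the distance between their $\ell_2$-normalizations. This fails for $(1,0)$ and $(1,x)$ with small $x>0$, where the two distances are asymptotic to $\sqrt2\,x$ and $x$.
3. The parameter $\lambda$ of Fan et al. (2021) is an operator norm, which can exceed the second eigenvalue modulus when the chain is not reversible. We use only $1-\lambda^{2I^2}\le1$, so (4) holds with either meaning of $\lambda$.
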